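# Collaborative K-SVD Is Inherently Sequential: A Near-Tight Tradeoff Between Rounds, Bandwidth, and Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many communication rounds a network needs in order to reproduce the dictionary that centralized K-SVD would learn from the pooled data. Cloud K-SVD, due to Raja and Bajwa, runs a separate network-wide computation for each of $K$ atoms in each of $T_d$ iterations. We determine how much of this can be avoided. On every connected network of diameter $\Delta$ with $B$-bit broadcasts, and for every sparsity $T_0\ge2$, any randomized protocol needs
$$\widetilde\Omega\Big(T_d\Delta\Big(1+\frac{K}{(\Delta B)^{1/T_0}}\Big)\Big)$$
rounds, even for constant accuracy. The hard instances are overcomplete, have polynomially many samples, satisfy the assumptions under which cloud K-SVD was analyzed, and need only logarithmic numerical precision. A protocol that updates atoms in blocks matches the bound up to polylogarithmic factors when the data dimension and precision are polylogarithmic. In particular, for logarithmic sparsity and polynomial bandwidth, no protocol removes the factor $T_dK$ from the cost of cloud K-SVD.

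**Index Terms.** Communication complexity, dictionary learning, distributed data, K-SVD, lower bounds, pointer chasing.

## I. Introduction

When data are spread over distant sites, the running time of a learning algorithm is often decided by how many times information must cross the network. For dictionary learning, this depends on how the dictionary is updated. The method of optimal directions [3] updates all atoms from two sums over the data, so one aggregation per iteration suffices. K-SVD [2] updates the atoms one after another, and each update changes the residuals seen by the next.

Raja and Bajwa [1] showed that a network can nevertheless reproduce the output of K-SVD. Their algorithm, cloud K-SVD, performs $T_dK$ atom updates. Each uses $T_p$ power iterations, and each of those uses $T_c$ consensus rounds. Their guarantee takes $T_p$ of order $T_dK$ and $T_c$ of order $T_pT_{mix}$, up to logarithms, where $T_{mix}$ is a mixing time. Better eigenvector solvers can reduce $T_pT_c$, but they leave the outer factor $T_dK$ untouched. We ask whether an arbitrary protocol, with long messages and unlimited local computation, can remove that factor.

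### A. Our Contributions

Our first contribution is the lower bound displayed in the abstract (Theorem 1). It holds for every topology and places no restriction on the content of messages.

Our second contribution is a protocol with the same dependence on $T_d$, $K$, $\Delta$ and $B$ (Theorem 2). The two results show that sparsity governs the exchange of bandwidth for rounds. In polylogarithmic dimension and precision, the optimal number of rounds is $\widetilde\Theta(T_d(\Delta+K\sqrt{\Delta/B}))$ for $T_0=2$. It rises to $\widetilde\Theta(T_dK\Delta)$ once $T_0\ge\log(\Delta B)$.

Our third contribution is the construction behind the lower bound (Theorem 3). One K-SVD sweep in low dimension can evaluate a Boolean circuit with nearly $K$ gates, whose wiring is stored in the samples. The atoms can then be reused for another circuit. Errors do not accumulate in this construction, so the obstacle is not numerical instability.

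### B. Relationship to Previous Work

Later work has improved the decentralized eigenvector computation on which [1] relies; see, e.g., [5], [6]. Used inside cloud K-SVD, such methods still process one atom at a time. Other decentralized dictionary learning algorithms converge to stationary points [4], but do not reproduce K-SVD. Network lower bounds such as [7], [8] concern optimization in oracle models. The NP-hardness of dictionary learning [9] concerns global optima and does not constrain communication. We know of no earlier round lower bound for reproducing K-SVD.

Several of our ideas have precedents. Roughgarden and Wang [10] embedded computation in the $k$-means method. Nanongkai, Das Sarma and Pandurangan [11] used pointer chasing to prove network lower bounds in which the diameter enters multiplicatively. Our protocol follows the principle of communication-avoiding coordinate descent [12], which unrolls several updates using a larger Gram matrix. We use the lifting theorem of [13] and the pointer chasing bound of [14], [15] as black boxes. The query argument in Appendix C is of a kind familiar from proofs of sequential work [16].

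### C. Notation and Paper Organization

We write $\|\cdot\|$ for the Euclidean and operator norms, and $D_I$ for the columns of $D$ indexed by $I$. Logarithms are binary. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. A tilde hides powers of
$$\ell=\log(2T_dK\Delta B).$$

Section II states the problem, Section III gives the protocol, and Section IV presents the results. Section V concludes. Proofs are in the appendices, and Appendix E states the results quoted from elsewhere.

## II. Problem Formulation

The sites are the vertices of a connected graph $\mathcal G$ of diameter $\Delta\ge1$. In each synchronous round, every site broadcasts one $B$-bit message to its neighbors, as in consensus averaging. Local computation is free, and the sites share randomness.

The sites together hold at most $S$ samples $y_s\in\mathbb R^n$, with $\|y_s\|\le1$. An *instance* consists of these data, an initial dictionary $D^{(0)}\in\mathbb R^{n\times K}$ with unit columns, and lasso parameters $\tau^{(1)},\dots,\tau^{(T_d)}>0$. As in [1], the lasso parameter may depend on the iteration, and $K>n\ge T_0$. Everything except the data is public, including $\mathcal G$.

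Let $D^{(T_d)}$ be the output of centralized K-SVD. A protocol *reproduces K-SVD* on an instance if, with probability at least $2/3$, the sites $i$ output atoms satisfying
$$\max_{i,k}\big\|\widehat d_{i,k}\widehat d_{i,k}^{\mathsf T}-d_k^{(T_d)}d_k^{(T_d)\mathsf T}\big\|\le\delta_d. \tag{1}$$
This is the criterion of [1, Theorem 1]. The cost of the protocol is its worst-case number of rounds $R$.

## III. Collaborative K-SVD in Blocks

### A. K-SVD in Terms of Residuals

Iteration $t$ first computes, for every sample,
$$x_s=\arg\min_x\ \tfrac12\|y_s-D^{(t-1)}x\|^2+\tau^{(t)}\|x\|_1,\qquad r_s=y_s-D^{(t-1)}x_s .$$
Sample $s$ *uses* atom $k$ if $x_{s,k}\ne0$. For $k=1,\dots,K$ in turn, K-SVD forms
$$\bar r_s=r_s+x_{s,k}d_k^{(t-1)},\qquad M_k=\sum_{s\text{ uses }k}\bar r_s\bar r_s^{\mathsf T}. \tag{2}$$
It takes $d_k^{(t)}$ to be a top unit eigenvector of $M_k$. For the samples that use $k$, it then sets
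$$r_s\leftarrow\big(\mathrm{Id}-d_k^{(t)}d_k^{(t)\mathsf T}\big)\bar r_s. \tag{3}$$
This is the usual rank-one update of an atom and its coefficients.

The signs of the atoms affect neither the residuals nor the matrices $M_k$, so we choose them as convenient. If a sample uses only one atom, then $\bar r_s=y_s$.

### B. Updating Many Atoms with One Aggregation

Consider a block of $b$ consecutive atoms. Suppose the atoms of the block used by sample $s$ form the nonempty set $I$. Let $u_s$ consist of the residual $r_s$ at the start of the block, followed by $(x_{s,k})_{k\in I}$.

By (2) and (3), the vector $\bar r_s$ at atom $k\in I$ equals $A_{I,k}u_s$. The matrix $A_{I,k}$ depends only on $I$, $k$, the old atoms, and the new atoms preceding $k$. Hence
$$M_k=\sum_{I\ni k}A_{I,k}\Sigma_IA_{I,k}^{\mathsf T},\qquad \Sigma_I=\sum_{s\text{ with set }I}u_su_s^{\mathsf T}. \tag{4}$$
There are at most $b^{T_0}$ sets $I$, and every $\Sigma_I$ can be computed before any atom of the block is updated.

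**Algorithm 1.** Fix a breadth-first spanning tree. In each iteration, every site codes its own samples. Then, for each block in order:

1. Every site computes and rounds its contribution to each $\Sigma_I$.
2. The contributions are summed along the tree, and the sums are sent to all sites.
3. Every site computes the new atoms of the block from (4), using a common deterministic rule, and updates its residuals.

## IV. Analysis of the Round Complexity

### A. Preliminaries

Call an instance *$\Gamma$-regular* if $S,K\le\Gamma$ and every iteration of the centralized run has the following properties.

- **[P1]** Each code has at most $T_0$ nonzero entries, all of magnitude at least $1/\Gamma$. For $k$ outside its support,
$$\tau^{(t)}-\big|\langle d_k^{(t-1)},y_s-D^{(t-1)}x_s\rangle\big|\ge1/\Gamma.$$
- **[P2]** Any $T_0$ columns of $D^{(t-1)}$ have smallest singular value at least $1/\Gamma$.
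- **[P3]** The two largest eigenvalues of each $M_k$ satisfy $\lambda_1-\lambda_2\ge1/\Gamma$.

These are quantitative forms of P1–P3 in [1]. We state P1 for the dictionary used in coding, and we add a margin for the nonzero coefficients. The addition only strengthens our lower bound.

An *$\eta$-perturbed run* may add any symmetric matrix of norm at most $\eta$ to each $M_k$ before taking a top eigenvector. An instance has *precision $p$* if every $2^{-p}$-perturbed run has unique $T_0$-sparse codes and ends with a dictionary satisfying (1).

### B. Main Results

**Theorem 1 (Lower bound).** *There is an absolute constant $c$ such that the following holds for every connected $\mathcal G$ of diameter $\Delta\ge1$, all $B,T_d\ge1$, all $T_0\ge2$, and all $K>n\ge cT_0^2\ell^2$. Let $\delta_d=1/4$. Suppose a protocol reproduces K-SVD on every $2^{c\ell}$-regular instance that has precision $c\ell$ and all eigenvalue ratios $\lambda_2/\lambda_1\le0.97$. Then*
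$$R\ \ge\ \frac{T_d\Delta}{c\,\ell^4}\Big(1+\frac{K}{(\Delta B)^{1/T_0}}\Big).$$

**Theorem 2 (Upper bound).** *Put $w=p+\log\big(2Sn(1+1/\tau_{\min})\big)$ and $\theta=n^2w/(\Delta B)$, where $\tau_{\min}=\min_t\tau^{(t)}$. With a suitable block size, Algorithm 1 reproduces K-SVD on every instance of precision $p$ in*
$$R=O\big(T_d\Delta(1+K\theta^{1/T_0}+K\theta)\big)$$
*rounds. Moreover, every $\Gamma$-regular instance has precision $O(T_dK\log\Gamma+\log(1/\delta_d))$.*

On the instances of Theorem 1 we have $w=O(\ell)$ and
$$\theta^{1/T_0}+\theta\le2n^2w\,(\Delta B)^{-1/T_0}.$$
The two bounds are therefore within a factor $O(n^2\ell^5)$. When $n=\ell^{O(1)}$, they determine the round complexity up to polylogarithmic factors.

They also match for larger $n$ when $T_0\ge\log(\Delta B)$ and $\Delta B\ge n^2w$. In that case the answer is $\widetilde\Theta(T_dK\Delta)$. Thus the $(T_dK)^3$ dependence in the guarantee of [1] can be reduced to a linear one, and no further. The cost is that of one network traversal per atom update, up to polylogarithmic factors.

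### C. Roadmap to Theorem 1

The first step is to make K-SVD execute programs.

A *circuit* is an ordered list of $G$ Boolean gates. Some are input gates, and equally many others are designated as output gates. Each non-input gate has a family of *terms*, where a term is a nonempty set of at most $T_0-1$ earlier gates. A term is *satisfied* if all its gates have value 1. The gate has value 0 if one of its terms is satisfied, and value 1 otherwise. We require that no gate ever has more than two satisfied terms. In particular, two-input NOR gates are available for every $T_0\ge2$.

A *program* has two parts:

- Circuits $C_1,\dots,C_\Pi$, with the same gate count and the same input and output positions, and with at most $m$ terms per gate. Circuit $C_1$ receives the zero input, and $C_{\pi+1}$ receives the output of $C_\pi$.
- Maps $\varphi_1,\dots,\varphi_\Pi$ from $\{0,\dots,m-1\}$ to itself. They move a *pointer* by $a_1=0$ and $a_{\pi+1}=\varphi_\pi(a_\pi)$.

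The *result* of the program is the output of $C_\Pi$ together with $a_\Pi\bmod2$.

**Theorem 3 (K-SVD executes programs).** *There is an absolute constant $c_1$ with the following property. Let $m,T_0\ge2$, and let $L$ be the least even integer with $2^L\ge(c_1T_dKm)^3$. Assume $K>n\ge c_1T_0^2L^2$. Every program with*
$$\Pi=\Big\lceil \frac{T_d}{16L+1}\Big\rceil,\qquad G\le\frac{K-1}{L+1}$$
*has an instance such that:*

1. *The data consist of a fixed part, one part for each gate of each circuit, and one part for each map. A gate's part depends only on its terms, and a map's part only on that map. The fixed part, $D^{(0)}$ and the $\tau^{(t)}$ depend on neither terms nor maps.*
2. *The instance is $2^{O(L)}$-regular, has precision $33L$ for $\delta_d=1/4$, and has all ratios $\lambda_2/\lambda_1\le0.97$.*
3. *There are fixed orthonormal vectors $e_0,e_1$ such that each result bit $\sigma$ is displayed by a designated atom $d$ of $D^{(T_d)}$, in the sense that $\|dd^{\mathsf T}-e_\sigma e_\sigma^{\mathsf T}\|\le0.1$.*

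The mechanism is the projection (3). A residual parallel to $e_0$ passes through an atom near $e_1$, but is erased by an atom near $e_0$. A sample that uses $T_0$ atoms therefore delivers energy to the last one exactly when the others are all near $e_1$. This evaluates a term. With such terms, about $m^{1/T_0}$ gates can look up a bit in a table of size $m$.

The second step is a problem that forces many successive lookups. Let $m\ge8$ be a power of two, and let $f_1,\dots,f_H$ be permutations of $\{0,\dots,m-1\}$. Their tables contain $Hm\log m$ bits. Each bit is given as the inner product modulo 2 of two $\gamma$-bit strings, one held by Alice and one by Bob. The parties must compute $f_H\circ\cdots\circ f_1(0)$.

**Theorem 4 (Chasing shared permutations).** *There is an absolute constant $c_2\ge1$ such that, if $H\ge c_2$ and $\gamma\ge c_2\log(Hm\log m)$, no public-coin protocol with at most $H/8$ messages and $Hm/c_2$ bits solves this problem with probability $2/3$ on all valid inputs.*

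The factor $H$ in the bit bound lets us use tables of size only $O(\Delta B)$, however long the computation is. Each lookup then costs about $(\Delta B)^{1/T_0}$ atoms and forces $\Omega(\Delta)$ rounds on average. The pointer supplies the remaining term $T_d\Delta$.

## V. Conclusion

The number of rounds needed to reproduce K-SVD is governed by $T_d\Delta(1+K/(\Delta B)^{1/T_0})$. Extra bandwidth can replace atom-by-atom collaboration for small $T_0$, but polynomial bandwidth cannot do so once $T_0$ is logarithmic.

The lower bound is a worst-case statement about criterion (1), and it does not concern finding some other good dictionary. Its instances use a chosen initialization, a periodic lasso parameter, and a number of samples that is a polynomial of large degree. We leave open whether the factor $T_d$ persists with a constant lasso parameter. We also leave open the exact dependence on $n$ and $p$ when these are large and $T_0$ is small.

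## Appendix A: Proof of Theorem 2

**Lemma 1.** *A $\Gamma$-regular instance has precision $O(T_dK\log\Gamma+\log(1/\delta_d))$.*

*Proof.* Compare an $\eta$-perturbed run with the exact run. Let $\zeta$ be the largest distance so far between corresponding atoms, codes and residuals. By P1, $\tau^{(t)}\ge1/\Gamma$, so all these vectors have norm $\Gamma^{O(1)}$.

An exact code with support $I$ satisfies
$$x_I=(D_I^{\mathsf T}D_I)^{-1}\big(D_I^{\mathsf T}y-\tau\,\mathrm{sgn}(x_I)\big). \tag{5}$$
Suppose $\zeta$ is below a suitable fixed power of $1/\Gamma$. By P2, substituting the perturbed dictionary changes the right side by at most $\Gamma^{O(1)}\zeta$. By P1, the new vector keeps its signs and the strict inequalities off $I$. It is therefore the unique perturbed code (Proposition 1).

In an atom update, the matrix changes by at most $\Gamma^{O(1)}\zeta+\eta$. By P3 and Proposition 2, the atom and the residuals change by at most $\Gamma^{O(1)}(\zeta+\eta)$.

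There are $T_d(K+1)$ steps in all. Induction gives $\zeta\le\Gamma^{O(T_dK)}\eta$, as long as this quantity stays below the threshold above. The lemma follows. ∎

*Proof of Theorem 2.* Round the entries in Step 1 to the nearest multiple of $2^{-p}/(4Sn^2)$. At most $S$ local matrices are nonzero, and each has order at most $2n$. Also $\|A_{I,k}\|^2\le1+T_0\le2n$, because $A_{I,k}$ consists of a product of projections followed by at most $T_0$ columns of norm at most 1.

By (4), the error in $M_k$ is at most $2^{-p}$. All sites thus carry out the same $2^{-p}$-perturbed run, and (1) holds.

Comparing the lasso objective with its value at zero gives $\|x_s\|_1\le1/(2\tau_{\min})$ and an initial residual of norm at most 1. Hence $\|u_s\|\le1+1/\tau_{\min}$, and every partial sum fits in $O(w)$ bits.

Pipeline the additions along the tree, least significant bit first. A block then takes
$$O(\Delta+b^{T_0}n^2w/B)=O\big(\Delta(1+b^{T_0}\theta)\big)$$
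rounds. If $\theta>1$, take $b=1$. Otherwise take $b=\min\{K,\lfloor\theta^{-1/T_0}\rfloor\}$, which gives at most $1+2K\theta^{1/T_0}$ blocks per iteration, each taking $O(\Delta)$ rounds. ∎

## Appendix B: Proof of Theorem 3

We build the instance without the constraint $\|y_s\|\le1$ and rescale at the end. Set
$$\Lambda=2^L,\quad J=16L,\quad \varepsilon=\Lambda^{-4},\quad \eta=\Lambda^{-20},\quad \rho_j=2^{-j}\Lambda^6,\quad \mu=c_0/T_0 .$$
Thus $\rho_J=\Lambda^{-10}$. We choose $c_0$ small and then $c_1$ large. The constants in the error estimates below depend on neither. We will use $T_0\le Km\le\Lambda^{1/3}$ and $1/\Lambda\le\mu$.

### Atoms, names and positions

Gate $i$ receives the atoms $(i,0),\dots,(i,L)$, and these atoms are ordered lexicographically. Call $(i,0)$ the *head* of the gate and $(i,L)$ its *tail*. Atom $K$ is the *pointer atom*, and any remaining atoms are idle. Atom $k=(i,h)$ has weight $W_k=2^h$, and all other atoms have weight 1. We *match* the head of each input gate with the tail of the corresponding output gate.

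A *name* is a triple $v=(\pi,k,a)$, with $1\le\pi\le\Pi+1$, an atom $k$, and a *label* $0\le a<m$. There are at most $\Lambda$ names. Choose unit vectors $g(v)\in\mathbb R^{n_0}$, with $n_0=O(\mu^{-2}L)$, such that:

- distinct names have $|\langle g(v),g(v')\rangle|\le\mu$;
- names with label 0 are exactly orthogonal to names with other labels.

Normalized random sign vectors on two disjoint sets of coordinates achieve this, by Hoeffding's inequality and a union bound.

In $\mathbb R^n$, choose mutually orthogonal subspaces $\mathrm{span}(e_0,e_1),U_0,\dots,U_J$, where each $U_j$ is a copy of $\mathbb R^{n_0}$. The assumption on $n$ permits this. The *position* $g_j(v)$ is the copy of $g(v)$ in $U_j$, with one exception. For a matched head $k$ and tail $o$, let $g_1(\pi,k,0)$ be the normalized copy of
$$g(\pi,o,0)+\sqrt8\,g(\pi,k,0).$$
Call $g_1(\pi,k,0)$ and $g_1(\pi,o,0)$ *partners*. Partners have inner product $1/3+O(\mu)$, and all other distinct positions have inner product $O(\mu)$. Each position has at most one partner.

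### The intended run

The run consists of $\Pi$ periods. Each has stages $0,\dots,J$, and each stage is one K-SVD iteration. The lasso parameter is
$$\tau=0.6\,\varepsilon\rho_0\ \text{ in stage }0,\qquad \tau=\rho_j/2\ \text{ in stage }j\ge1.$$
Stage $J$ evaluates a circuit. The earlier stages separate the atoms, copy the previous outputs to the inputs, and lower the scale.

Before each stage of period $\pi$, atom $k$ carries a name $v_k=(\pi,k,a)$. The labels are as follows.

- The pointer atom has label $a_\pi$.
- Before stages 0 and 1, the input bits of $C_\pi$ are the labels of the output tails.
- Before stages $2,\dots,J$, those bits are the labels of the matched input heads.
- All other labels are 0.

The dictionary is *accurate* before stage $j\ge1$ if $\|d_k-g_j(v_k)\|\le3\eta$ for all $k$. It is accurate before stage 0 if, for all $k$, there are $\sigma_k\in\{0,1\}$ and $\varepsilon_k\in[0.7\varepsilon,\varepsilon]$ with
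$$\|d_k-e_{\sigma_k}-\varepsilon_kg_0(v_k)\|\le\varepsilon/\Lambda. \tag{6}$$

Omit initial stages of the first period so that iteration $T_d$ is stage $J$ of period $\Pi$. Let $D^{(0)}$ be an accurate dictionary for the first remaining stage. All its labels are 0, so it does not depend on the terms or maps.

### Transport samples

For $0\le j<J$, a *stage-$j$ pair* $(v,v';\alpha,\beta)$ consists of $2^{11j}$ copies of each of the two samples
$$\rho_j\big(\alpha g_j(v)\pm\beta g_{j+1}(v')\big).$$
We call $v$ its source and $v'$ its destination. The outer products of its samples sum to
$$2^{11j+1}\rho_j^2\big(\alpha^2g_j(v)g_j(v)^{\mathsf T}+\beta^2g_{j+1}(v')g_{j+1}(v')^{\mathsf T}\big). \tag{7}$$

For every $j<J$ and every name $v$, include the *ordinary pair* $(v,v;1,4)$. In stage 1, make two changes for every $\pi$ and every matched head $k$ and tail $o$:

- For $a\in\{0,1\}$, the ordinary pair with source $(\pi,o,a)$ becomes $((\pi,o,a),(\pi,o,0);1,8)$.
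- Add the *copy pair* $((\pi,o,0),(\pi,k,1);2,6)$.

In each stage, every name is the destination of at most two pairs.

### Evaluation samples

An evaluation sample has the form
$$y=\rho_J\sum_{v\in A}g_J(v)+z,$$
where $A$ is a set of names and $z$ is the *payload*. Each is included $2^{11J}$ times.

Fix $\pi\le\Pi$, and write $[k]=\{(\pi,k,0),(\pi,k,1)\}$. Put $\kappa_k=4$ if $k=(i,h)$ with $h<L$, and $\kappa_k=0$ otherwise. There are four kinds of evaluation samples.

- **Term tokens.** For each term of gate $i$ in $C_\pi$, let $A$ be the union of $[(i,0)]$ and the sets $[(i',L)]$ for $i'$ in the term. Let $z=\sqrt2\,e_0$.
- **Wire tokens.** For each gate $i$ and $1\le h\le L$, let $A=[(i,h-1)]\cup[(i,h)]$ and $z=\sqrt{2^{h+1}}\,e_0$.
- **Label tokens.** If $k$ is an input head or the pointer atom, then for each even $a$, let $A=\{(\pi,k,a)\}$ and $z=\sqrt2\,e_0$.
- **Biases.** For each name $v=(\pi,k,a)$, include two samples with $A=\{v\}$ and payloads
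$$\sqrt{20W_k}\,\big(e_0+\varepsilon g_0(v^0)\big),\qquad \sqrt{(21+\kappa_k)W_k}\,\big(e_1+\varepsilon g_0(v^1)\big).$$

In the biases, $v^\sigma=(\pi+1,k,a')$. Here $a'=\sigma$ for an output tail, $a'=\varphi_\pi(a)$ for the pointer atom, and $a'=0$ otherwise.

Part 1 of the theorem is now immediate. All samples have norm at most $9\rho_0$, and evaluation samples have norm at most $\Lambda$.

### Correctness of the stages

Consider any $\eta$-perturbed run. Say that a stage *works* if accuracy before it implies all of the following:

- The codes are unique and $T_0$-sparse, and both margins in P1 are $\Omega(\tau)$.
- Each $M_k$ has $\lambda_1-\lambda_2\ge1$ and $\lambda_2/\lambda_1\le0.97$.
- The resulting dictionary is accurate before the next stage.

We verify all supports using Proposition 1.

**Lemma 2.** *Stage 0 works.*

*Proof.* Here $\tau=0.6\Lambda^2$, so evaluation samples have zero code. By (6), pairs of later stages have correlation $O(\varepsilon\rho_0/\Lambda)$ with every atom. Stage-0 pairs whose source no atom carries have correlations $O(\mu\varepsilon\rho_0)$. All of these have zero code too.

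A sample of the stage-0 pair with source $v_k$ has correlation $\varepsilon_k\rho_0+O(\varepsilon\rho_0/\Lambda)$ with $d_k$. Its correlation with every other atom is $O(\mu\varepsilon\rho_0)$. Coding it with atom $k$ alone gives a coefficient between $0.09\varepsilon\rho_0$ and $0.41\varepsilon\rho_0$. Every other residual correlation is then at most $0.5\varepsilon\rho_0<\tau$, so the support is $\{k\}$.

Thus $M_k$ is exactly (7) with $(\alpha,\beta)=(1,4)$. Its top eigenvector is $g_1(v_k)$, and Proposition 2 gives accuracy. ∎

**Lemma 3.** *Stage $j$ works for $1\le j<J$.*

*Proof.* The errors in the atoms change correlations by $O(\eta\rho_0)=O(\mu\rho_j)$. Samples orthogonal to $U_j$ therefore have zero code.

The remaining samples belong to pairs of stages $j$ and $j-1$. Such a sample has $U_j$-component $\pm\lambda\rho_jg$ for a position $g$, where $\lambda\in\{1,2\}$ for stage $j$ and $\lambda\in\{8,12,16\}$ for stage $j-1$. There are three cases. We give magnitudes in units of $\rho_j$, up to $O(\mu)$, so the threshold is $1/2$.

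- *An atom occupies $g$.* The sample uses that atom alone. The coefficient is $\lambda-1/2$, and the other residual correlations are at most $1/6$.
- *No atom occupies $g$, an atom occupies its partner, and $\lambda\ge2$.* The sample uses that atom alone. The coefficient is $\lambda/3-1/2\ge1/6$, and the other residual correlations are $O(\mu)$.
- *Otherwise,* all correlations are at most $1/3$, and the code is zero.

Hence $M_k$ is exactly a sum of matrices (7). It contains the ordinary pair with source $v_k$, at most one stage-$j$ copy pair, and at most four pairs of stage $j-1$. It is block diagonal with respect to $U_{j+1}$ and its orthogonal complement.

In units of $2^{11j+1}\rho_j^2$, the trace on the complement is at most
$$1+4+4\cdot65/512<6.$$
On $U_{j+1}$ there are one or two rank-one terms, with distinct weights $\beta^2\in\{16,36,64\}$. If there are two, their destinations have labels 0 and 1, so the terms are orthogonal. The top eigenvector is therefore exactly the destination position with the largest $\beta$. The eigenvalue ratio is at most $36/64$, and the gap is at least 10 units.

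It remains to check the labels of a matched head $k$ and tail $o$ in stage 1.

- If $o$ has label 0, the copy pair uses $o$. It loses there to the ordinary pair, since $6<8$. Both atoms receive label 0.
- If $o$ has label 1, the copy pair uses $k$. It wins there, since $6>4$. Atom $k$ receives label 1, and $o$ receives label 0.

These are the intended labels, and Proposition 2 gives accuracy. ∎

**Lemma 4.** *Stage $J$ of period $\pi$ works. In the resulting bound (6), $\sigma_{(i,L)}$ is the value of gate $i$ in $C_\pi$, and $\sigma_K=a_\pi\bmod2$.*

*Proof.* **Supports.** As in Lemma 3, the only transport samples that use atom $k$ are those of the ordinary stage-$(J-1)$ pair with destination $v_k$, and they use no other atom.

For an evaluation sample, let $I=\{k:v_k\in A\}$. Then $|I|\le T_0$ and $|A|\le2T_0$. The correlations are $\rho_J(1+O(T_0\mu))$ on $I$ and $O(T_0\mu\rho_J)$ elsewhere. The Gram matrix of $D_I$ has absolute off-diagonal row sums $O(T_0\mu)$.

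Formula (5) with positive signs therefore gives coefficients $\rho_J(1/2+O(T_0\mu))$. The residual correlations off $I$ are $O(T_0\mu\rho_J)$. So the support is $I$. In particular, evaluation samples of other periods have zero code.

Let $Q$ be the product of the projections (3) over the atoms of $I$ that precede $k$. Unrolling (2) and (3) shows that, at atom $k\in I$,
$$\|\bar r-Qz\|\le\|y-z\|+2\|x\|_1=O(T_0\rho_J)\le\Lambda^{-9}. \tag{8}$$

**States.** A token with nonempty support *ends* at the last atom of that support. It is *live at $k$* if all earlier atoms in its support have state 1, and *dead* otherwise. Define the states recursively: $\sigma_k=0$ if a live token ends at $k$, and $\sigma_k=1$ otherwise.

Label tokens make the states of the input heads and the pointer atom equal to their labels modulo 2. Each wire negates the state, and $L$ is even, so a gate's head and tail have the same state. Term tokens implement the definition of a gate. The states thus have the values claimed in the lemma. It remains to show that the atoms follow them.

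**The ideal matrix.** Fix $k$, and divide $M_k$ by $2^{11J}W_k$. Count samples without their multiplicities. In this normalization, the tokens that use $k$ have the following squared payload norms.

- Each token ending at $k$ has 2. Let $\nu\le2$ be the number of live ones.
- The wire leaving $k$, if there is one, has $\kappa_k=4$.
- If $k$ is a tail, each term token passing through it has $2/\Lambda$. Let $\xi\le2Km/\Lambda$ be the total over the live ones, and put $\xi=0$ if $k$ is not a tail.

Suppose that biases and live tokens contributed exactly their payloads, and that nothing else contributed. Expanding the outer products, the matrix would be
$$\omega_0q_0q_0^{\mathsf T}+\omega_1q_1q_1^{\mathsf T}+O(\varepsilon^2), \tag{9}$$
where
$$\omega_0=20+\kappa_k+2\nu+\xi,\qquad q_0=e_0+\frac{20\varepsilon}{\omega_0}\,g_0(v_k^0),$$
$$\omega_1=21+\kappa_k,\qquad q_1=e_1+\varepsilon g_0(v_k^1).$$
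The vectors $q_0,q_1$ are orthonormal up to $O(\varepsilon^2)$. The larger weight is $\omega_{\sigma_k}$. The weights differ by at least $1-\xi$, and the smaller is at most $25/26$ times the larger. Also $20/\omega_0\in[0.7,1]$.

**Errors.** We prove by induction on $k$ that the new atom satisfies
$$\|d_k-q_{\sigma_k}\|\le\begin{cases}\Lambda^2\varepsilon^2,&\sigma_k=1,\\ \Lambda^3\varepsilon^2=\varepsilon/\Lambda,&\sigma_k=0.\end{cases} \tag{10}$$

An earlier atom $d$ of state 1 has $|\langle d,e_0\rangle|\le\Lambda^2\varepsilon^2$. A live token therefore has
$$\|Qe_0-e_0\|\le T_0\Lambda^2\varepsilon^2\le\varepsilon .$$
For a dead token, the same estimate holds up to the first atom of state 0 in its support. That atom is within $2\varepsilon$ of $e_0$, and later projections do not increase norms. Hence $\|Qe_0\|\le3\varepsilon$. For the biases and the outgoing wire, $Q$ is the identity.

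At most $\Lambda$ evaluation samples use $k$, and their normalized payloads have norm $O(1)$. Dead tokens thus contribute $O(\Lambda\varepsilon^2)$. The errors (8), the transport pair and the perturbation together contribute $O(\varepsilon^2)$. So the actual normalized matrix differs from (9) by
$$O\big(\Lambda\varepsilon^2+(2\nu+\xi)T_0\Lambda^2\varepsilon^2\big). \tag{11}$$

If $\sigma_k=1$, then $\nu=0$ and $\xi T_0\le2\Lambda^{-1/3}$, so (11) is $O(\Lambda^{5/3}\varepsilon^2)$. If $\sigma_k=0$, it is $O(\Lambda^{7/3}\varepsilon^2)$. In both cases, Proposition 2 gives (10) because $\Lambda$ is large.

Weyl's inequality gives the required gap and ratio. Finally, (10) implies (6) for the names $v_k^{\sigma_k}$, which are the intended names for period $\pi+1$. ∎

*Proof of Theorem 3.* By Lemmas 2–4, every $\eta$-perturbed run stays accurate. Each ends with atom $k$ within $2\varepsilon$ of $e_{\sigma_k}$, for the same states $\sigma_k$. This proves part 3 and shows that every such run satisfies (1) with $\delta_d=1/4$.

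The lemmas also give P1 and P3. For P2, take any $T_0$ atoms. Before a stage $j\ge1$, their Gram matrix has absolute off-diagonal row sums at most $1/3+O(T_0\mu)\le1/2$. Before stage 0, project them onto $U_0$. By (6), their smallest singular value is at least
$$0.7\varepsilon\sqrt{1-T_0\mu}-\sqrt{T_0}\,\varepsilon/\Lambda\ge\varepsilon/2.$$

The number of samples is $\Lambda^{O(1)}$. Divide all samples and lasso parameters by $9\rho_0$. The atoms are unchanged, all margins remain at least $\Lambda^{-O(1)}$, and the allowed perturbation becomes $\eta/(9\rho_0)^2\ge\Lambda^{-33}$. This proves part 2. ∎

## Appendix C: Proof of Theorem 4

Suppose such a protocol exists. For large $c_2$, Proposition 3 gives a randomized algorithm that queries the permutation tables in at most $H/8$ batches, makes at most $Hm/32$ queries in total, and succeeds with probability at least $0.6$. Take the permutations independent and uniform. Fix the algorithm's randomness so that its average success probability remains at least $0.6$.

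Strengthen the algorithm in two ways. First, each query reveals a whole entry $f_h(a)$. Second, whenever a batch would leave more than $m/2$ entries of a permutation known, that batch queries the whole permutation. At most $Hm/16$ entries are now queried.

Between batches, each permutation is either fully known or has at least $m/2$ unknown entries. Given the history, the permutations are independent and uniform over their consistent completions.

Put $z_0=0$ and $z_h=f_h(z_{h-1})$, and call $f_h(z_{h-1})$ the $h$th *path entry*. Suppose some path entry has not been queried, and let $h$ be the first such index. The history determines $h$ and $z_{h-1}$. Conditionally, $z_h$ is uniform on at least $m/2$ values and is independent of the later permutations. Since those are bijections,
$$\Pr[z_{h'}=a\mid\text{history}]\le2/m\qquad\text{for all }h'\ge h\text{ and all }a. \tag{12}$$

A batch of $u$ queries therefore finds at most $1+2u/m$ new path entries in expectation. The expected number found overall is at most
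$$\frac H8+\frac2m\cdot\frac{Hm}{16}=\frac H4.$$
By Markov's inequality, all $H$ are found with probability at most $1/4$. If they are not all found, (12) shows that the answer is correct with probability at most $2/m\le1/4$. The success probability is thus at most $1/2$, a contradiction. ∎

## Appendix D: Proof of Theorem 1

Fix two sites at distance $\Delta$. Give Alice the data of the first and Bob the data of the second, and leave the other sites empty. Put $E=\lfloor R/\Delta\rfloor$.

**Lemma 5.** *If $E=0$, the output of Alice's site does not depend on Bob's data. If $E\ge1$, Alice can compute that output in a two-party protocol with $2E$ messages of $\Delta B$ bits each, in which Bob speaks first. She knows the output before sending her last message.*

*Proof.* The state of either site after round $t$ is determined by its own data, the public information and randomness, and the other site's broadcasts in rounds up to $t-\Delta+1$.

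Divide time into epochs of $\Delta$ rounds. Each party can then compute its site's broadcasts in an epoch from the other's broadcasts in earlier epochs. For each of the first $E$ epochs, Bob sends his broadcasts and then Alice sends hers. This determines Alice's output, because $R-\Delta+1\le E\Delta$. ∎

*Proof of Theorem 1.* We apply Theorem 3 to three families of programs. In each, $\log m=O(\ell)$. Hence $L=O(\ell)$ and $\Pi=\Omega(T_d/\ell)$, and for large $c$ the instances exist and belong to the class in Theorem 1.

Each term family and each map will be known to at least one party, who creates the corresponding samples. Alice creates all samples that depend on neither input. By part 3 of Theorem 3, any output satisfying (1) with $\delta_d=1/4$ determines the result of the program. Alice appends the required result bits to her last message.

**Step 1: $E\ge1$.** Take $m=2$ and circuits with an input gate, a gate with no terms, and an output gate. The second gate has value 1. Bob's private bit decides whether the output gate has a term consisting of the second gate. The result depends on this bit, so Lemma 5 excludes $E=0$.

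**Step 2: $E=\Omega(T_d/\ell)$.** Use empty circuits. Let $\varphi_\pi$ be Alice's map for odd $\pi$ and Bob's map for even $\pi$. The result is the answer to pointer chasing with $k=\Pi-1$ steps.

Let $m$ be the least power of two above $C(T_d\Delta B)^4$, for a large constant $C$. If $2E\le k$, Lemma 5 solves pointer chasing with at most $k$ messages and $k\Delta B+1$ bits, with Bob speaking first. Since $k\le T_d$, this contradicts Proposition 4. Therefore $2E\ge\Pi$.

**Step 3: the dependence on $K$.** Let $m$ be the least power of two above $8c_2\Delta B$, and put
$$q=2m^{1/T_0},\qquad \gamma=\lceil c_2\log(T_dKm\log m)\rceil=O(\ell).$$
We show that one step $z\mapsto f_h(z)$ of the problem in Theorem 4 takes $O(q\ell^2)$ gates.

Split the bits of $z$ as evenly as possible into $T'=\min\{T_0,\log m\}\ge2$ digits $z_1,\dots,z_{T'}$. Each digit has at most $q$ values. Using $O(q\ell^2)$ NOR gates, compute the indicator of each value of each digit.

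The entry $f_h(z)$ is described by $2\gamma\log m$ bits of the parties' strings. Each of these bits is a function $F(z)$ known to one party. For each such $F$ and each value $u$ of the last digit, create a gate. Whenever $F(u_1,\dots,u_{T'-1},u)=1$, give this gate the term consisting of the indicators of
$$z_1=u_1,\ \dots,\ z_{T'-1}=u_{T'-1}.$$
The gate has at most $m$ terms, and at most one is satisfied. Its value is $1-F(z_1,\dots,z_{T'-1},u)$.

Another $O(q)$ NOR gates select $F(z)$ according to the last digit. Finally, $O(\gamma\log m)$ NOR gates compute the inner products. The total is $O(q\ell^2)$, and the terms of every gate are known to one party.

A circuit of Theorem 3 may have $\Omega(K/\ell)$ gates. It can therefore perform $H_0=\lfloor c_3K/(q\ell^3)\rfloor$ steps, for a small absolute constant $c_3$. The whole program performs $H=\Pi H_0\le T_dK$ steps.

Suppose $H\ge2c_2$ and $2E\le H/8$. Lemma 5 then solves the problem of Theorem 4 with at most $H/8$ messages and
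$$2E\Delta B+\log m\le Hm/c_2$$
bits, which is impossible. So $E>H/16$ when $H\ge2c_2$. By Step 1, $E=\Omega(H)$ also holds for smaller $H$.

Combining Steps 2 and 3, and using $q=O((\Delta B)^{1/T_0})$, we obtain
$$R\ge\Delta E=\Omega\Big(\frac{T_d\Delta}{\ell}(1+H_0)\Big)=\Omega\Big(\frac{T_d\Delta}{\ell^4}\Big(1+\frac K{(\Delta B)^{1/T_0}}\Big)\Big).\qquad∎$$

## Appendix E: Other Results

**Proposition 1 (Lasso optimality [17]).** Let $x$ have support $I$, where $D_I$ has full column rank, and put $r=y-Dx$. If $D_I^{\mathsf T}r=\tau\,\mathrm{sgn}(x_I)$ and $|\langle d_k,r\rangle|<\tau$ for all $k\notin I$, then $x$ is the unique lasso solution.

**Proposition 2 (Davis–Kahan; see [18]).** Let $M$ be symmetric, with top unit eigenvector $u$ and $\lambda_1>\lambda_2$. For symmetric $Z$, every top unit eigenvector of $M+Z$ is within $2^{3/2}\|Z\|/(\lambda_1-\lambda_2)$ of $u$ or $-u$.

**Proposition 3 (Round-preserving lifting [13, Theorem 5.1], for inner product).** There is an absolute constant $c'$ such that the following holds for $N\ge2$ and $\gamma\ge c'\log N$. Encode each bit of $z\in\{0,1\}^N$ as the inner product modulo 2 of two $\gamma$-bit strings, one for each party. Consider a public-coin protocol with $r$ messages and $C\le2\gamma N$ bits. Then some randomized algorithm queries $O(C/\gamma+1)$ bits of $z$ in at most $r$ batches and outputs a transcript. For every $z$, its distribution is within total variation distance $2^{-\Omega(\gamma)}$ of the protocol's transcript on a uniformly random encoding of $z$.

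**Proposition 4 (Pointer chasing [14]; sharpened in [15]).** Let $m$ be a power of two. Alice and Bob each hold a map from $\{0,\dots,m-1\}$ to itself. Starting from 0, apply the maps alternately for $k$ steps, beginning with Alice's. Any public-coin protocol with at most $k$ messages, in which Bob speaks first, needs $\Omega(m/k^2)-O(k\log m)$ bits to compute the parity of the final value with error at most $1/3$.
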